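# Linear Convergence of the Oblique-Projected Landweber Method for Every Closed Convex Constraint Set and Almost Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report concerns the speed of the oblique-projected Landweber method for least-squares problems whose $m\times n$ matrix $A$ may have a nontrivial null space. Johansson, Elfving, Kozlov, Censor and Granlund proved convergence for convex constraints, and a linear rate for nonnegative matrices under nonnegativity constraints. We prove that, for every nonempty closed convex constraint set and every fixed right-hand side and weighting matrix, the convergence is linear for almost every $A$. For a fixed nonzero right-hand side, and independent entries of $A$ with bounded densities, we also give a polynomial bound on the rate which holds with high probability. For example, let $A$ be any matrix perturbed by Gaussian noise of standard deviation $\sigma$. With probability at least $1-p$, the unweighted method with step $1/\|A\|^2$, started at the feasible point of least norm, halves its distance to the solution set every $O(1+mn\|A\|^2/(p\sigma)^2)$ iterations. This bound does not depend on the constraint set, and its exponents of $p$ and $\sigma$ are optimal. In contrast, bounds that are uniform in the right-hand side can be exponential for random nonnegative matrices, even on the nonnegative orthant.

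**Keywords** Projected Landweber, convex constraint, rate of convergence, quadratic growth, smoothed analysis

## 1 Introduction

Our purpose is to show that linear convergence is the typical behavior of the projected Landweber method, whatever the convex constraint, and to estimate the typical rate.

Constrained least-squares problems often have more unknowns than equations. The objective function is then not strongly convex, and the usual contraction argument gives no rate. Motivated by supervised learning, Johansson et al. [2004] proved two theorems which cover this situation. Their Theorem 6 gives convergence, without a rate, on any closed convex set on which the minimum is attained. Their Theorem 10 gives a linear rate when the set is the nonnegative orthant, the matrix is nonnegative and the weights are diagonal. Its convergence factor is a maximum over all subsets of the columns.

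Linear convergence is also known for all polyhedra, with factors expressed through Hoffman constants, see, e.g., [Luo and Tseng, 1992; Necoara et al., 2019; van Treek et al., 2025]. Two difficulties remain. For sets that are not polyhedral, the convergence can be sublinear. For polyhedra, the factor can be exponentially close to one.

We show that, once the right-hand side is fixed, both difficulties are confined to a small set of matrices. The first occurs only on a set of measure zero (Theorem 8). The second is unlikely if the entries are independent and have bounded densities, the right-hand side is nonzero, and the initial point is not much larger than the smallest solution (Theorem 9). The closed convex constraint set need not be bounded, smooth or semialgebraic. The main step is an estimate of how the optimal residual changes along a line of matrices with a rank-one direction.

Section 2 contains the two theorems and ends with a comparison with earlier work. In Section 3 we return to nonnegativity constraints. There we exhibit random matrices for which our bound is polynomial while every bound that is uniform in the right-hand side, including that of Johansson et al. [2004], is exponential. Section 4 shows that exceptional matrices cannot be avoided and that the dependence on the noise level and the failure probability is sharp.

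## 2 Linear Convergence of the Convexly-Constrained, Oblique-Projected Landweber Method

We first state the problem and the algorithm, then carry out the analysis, and finally relate it to the literature.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\operatorname{dist}$ for Euclidean distance, and $\|x\|_M^2:=\langle x,Mx\rangle$. The $i$-th unit vector is $e^i$, the $j$-th column of $A$ is $a^j$, and $|S|$ is the Lebesgue measure of $S\subseteq R$. For an index set $J$, the corresponding subvector and column submatrix are $x_J$ and $A_J$.

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, let $A\in R^{m\times n}$ and $b\in R^m$, and let $W$ and $D$ be symmetric positive definite matrices of orders $m$ and $n$. The problem is

$$\min\{e(x)\mid x\in\Omega\},\qquad e(x):=\tfrac12\|Ax-b\|_W^2. \tag{1}$$

Its solution set is $X^*$ and its optimal value is $e^*$. Let $P_\Omega$ be the projection onto $\Omega$ in the norm $\|\cdot\|_{D^{-1}}$, and let $d(x)$ be the distance from $x$ to $X^*$ in that norm.

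**Algorithm 1** (Oblique-Projected Landweber Method).

*Initialization:* Choose $x^0\in\Omega$.

*Iterative step:* $x^{k+1}=P_\Omega\big(x^k-\gamma DA^TW(Ax^k-b)\big)$.

Put $Q:=D^{1/2}A^TWAD^{1/2}$, with spectral radius $\rho(Q)$. We call $\gamma>0$ *admissible* if $\gamma\rho(Q)<2$, and we set

$$\tilde\gamma:=\gamma\min\{1,\,2-\gamma\rho(Q)\}.$$

Scalar factors in $W$ and $D$ can be moved into $\gamma$. We therefore assume that both matrices have smallest eigenvalue $1$, and we denote the condition number of $D$ by $\kappa$. Thus

$$\|y\|\le\|y\|_W,\qquad \kappa^{-1/2}\|x\|\le\|x\|_{D^{-1}}\le\|x\|. \tag{2}$$

All solutions $\bar x$ have the same residual $r=A\bar x-b$, and the optimality condition reads

$$\langle Wr,A(x-\bar x)\rangle\ge0\quad\text{for all }x\in\Omega. \tag{3}$$

Expanding the square gives

$$\|A(x-\bar x)\|_W^2\le2(e(x)-e^*)\quad\text{for all }x\in\Omega. \tag{4}$$

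For the quantitative result we need a model of the matrix.

**Condition 2** *The entries of $A$ are independent random variables, and one of the following holds.*

*(i) Every entry has a density bounded by $\phi$. We then put $\Lambda:=4(mn)^{3/2}\phi$.*

*(ii) Every entry is normal with variance $\sigma^2$, and the means are arbitrary. We then put $\Lambda:=16\sqrt{mn}/\sigma$.*

Theorems 8 and 9 will be deduced from four propositions. The first is the known passage from quadratic growth to a linear rate, cf. [Drusvyatskiy and Lewis, 2018; Necoara et al., 2019]. We include a proof that covers all admissible $\gamma$.

**Proposition 3** *Let $X^*\ne\emptyset$ and let $\gamma$ be admissible. Then, for every $\bar x\in X^*$,*

$$\|x^{k+1}-\bar x\|_{D^{-1}}^2\le\|x^k-\bar x\|_{D^{-1}}^2-2\tilde\gamma\,(e(x^{k+1})-e^*). \tag{5}$$

*If, moreover, $2(e(x^k)-e^*)\ge\mu\,d(x^k)^2$ for some $\mu>0$ and all $k$, then $x^k$ converges to a solution $x^*$, and*

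$$d(x^{k+1})\le q\,d(x^k),\qquad\|x^k-x^*\|_{D^{-1}}\le2q^kd(x^0)\qquad(k\ge0) \tag{6}$$

*with $q=(1+\tilde\gamma\mu)^{-1/2}$.*

**Proof.** Write $x=x^k$, $x^+=x^{k+1}$, $y=A(x-\bar x)$ and $y^+=A(x^+-\bar x)$. The variational inequality of the projection gives

$$\|x^+-\bar x\|_{D^{-1}}^2\le\|x-\bar x\|_{D^{-1}}^2-\|x^+-x\|_{D^{-1}}^2+2\gamma\langle\nabla e(x),\bar x-x^+\rangle.$$

Since $e$ is quadratic,

$$2\langle\nabla e(x),\bar x-x^+\rangle=-2(e(x^+)-e^*)-\|y\|_W^2+\|y^+-y\|_W^2.$$

With $h:=\gamma\rho(Q)$ we have $\gamma\|y^+-y\|_W^2\le h\|x^+-x\|_{D^{-1}}^2$. This proves (5) if $h\le1$. If $1<h<2$, then (5) follows from

$$(1-1/h)\|y^+-y\|_W^2-\|y\|_W^2\le(h-1)\|y^+\|_W^2\le2(h-1)(e(x^+)-e^*),$$

where we used Young's inequality and (4).

Taking $\bar x$ nearest to $x^k$ in (5) gives $(1+\tilde\gamma\mu)d(x^{k+1})^2\le d(x^k)^2$. It also gives $\|x^l-x^k\|_{D^{-1}}\le2d(x^k)$ for $l\ge k$. Hence the sequence converges to a point of $X^*$, and (6) holds. ■

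We shall measure sets of matrices by their intersections with lines in rank-one directions.

**Definition 4** *A set $\mathcal B$ of matrices of a given size is $\eta$-thin if there are sets $\mathcal B_{\alpha\beta}$, indexed by nonzero vectors $\alpha$ and $\beta$, such that $\{(A,\alpha,\beta)\mid A\in\mathcal B_{\alpha\beta}\}$ is a Borel set and the following hold.*

*(T1) For all $A_0,\alpha,\beta$ we have $|\{s\mid A_0+s\alpha\beta^T\in\mathcal B_{\alpha\beta}\}|\le\eta$.*

*(T2) For every $A\in\mathcal B$ there are vectors $\hat u,\hat z$ of norm one such that $A\in\mathcal B_{\alpha\beta}$ whenever $\langle\alpha,\hat u\rangle\ge1$ and $\langle\beta,\hat z\rangle\ge1$.*

**Proposition 5** *Under Condition 2, an $\eta$-thin set is contained in a Borel set of probability at most $\Lambda\eta$. A set which is $\eta$-thin for every $\eta>0$ has Lebesgue measure zero.*

**Proof.** Choose $\alpha$ and $\beta$ at random, independently of each other and of $A$. Let $\pi(A)$ be the conditional probability, given $A$, that $A\in\mathcal B_{\alpha\beta}$.

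In case (i), take $\alpha$ uniform on $\{\pm\sqrt m\,e^i\}$ and $\beta$ uniform on $\{\pm\sqrt n\,e^j\}$. By (T2), $\pi\ge1/(4mn)$ on $\mathcal B$. Fix $\alpha$, $\beta$ and all entries of $A$ except the one selected by $\alpha\beta^T$. By (T1), membership in $\mathcal B_{\alpha\beta}$ confines that entry to a set of measure at most $\sqrt{mn}\,\eta$. Hence $E\pi(A)\le\sqrt{mn}\,\phi\eta$.

In case (ii), take standard normal vectors $\alpha$ and $\beta$. A standard normal variable exceeds $1$ with probability greater than $0.1586$, so $\pi\ge1/40$ on $\mathcal B$. For fixed $\alpha,\beta$ write $A=A_0+s\alpha\beta^T$, with $A_0$ orthogonal to $\alpha\beta^T$ in the Frobenius inner product. Then $s$ is independent of $A_0$ and is normal with standard deviation $\sigma/(\|\alpha\|\|\beta\|)$. By (T1),

$$E\pi(A)\le\frac{\eta\,E(\|\alpha\|\|\beta\|)}{2.5\,\sigma}\le\frac{\eta\sqrt{mn}}{2.5\,\sigma}.$$

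In both cases Markov's inequality gives the first assertion. The second follows because a normal distribution has a positive density. ■

In the next two propositions $\Omega$, $b$, $W$, a nonempty set $J\subseteq\{1,\dots,n\}$ and the columns of $A$ outside $J$ are fixed. Only $A_J$ varies. We begin with a nonzero optimal residual.

**Proposition 6** *Let $\varepsilon>0$. Let $\mathcal B$ be the set of those $A_J$ for which $e^*>0$ and there are $\bar x\in X^*$ and $x\in\Omega$ with*

$$2(e(x)-e^*)<\varepsilon^2\|x_J-\bar x_J\|^2.$$

*Then $\mathcal B$ is $40\varepsilon$-thin.*

**Proof.** When (1) is solvable with residual $r\ne0$, put $f:=\|r\|_W$ and $u:=Wr/f$. Then $\|u\|\ge1$, and $\langle u,y\rangle\le\|y\|_W$ for all $y$. By (3),

$$\langle u,Ax-b\rangle\ge f\quad\text{for all }x\in\Omega. \tag{7}$$

Let $\mathcal B_{\alpha\beta}$ consist of those $A_J$ for which there are $\bar x\in X^*$ and $x\in\Omega$ with

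$$r\neq0,\quad\langle\alpha,u\rangle\ge1,\quad\langle\beta,x_J-\bar x_J\rangle>0,\quad\|Ax-b\|_W^2<f^2+\varepsilon^2\langle\beta,x_J-\bar x_J\rangle^2. \tag{8}$$

In the variables $(A_J,\alpha,\beta,\bar x,x)$ these requirements define the intersection of a closed set and an open set. Its projection is $\sigma$-compact, hence Borel. Property (T2) holds with $\hat u=u/\|u\|$ and $\hat z=(x_J-\bar x_J)/\|x_J-\bar x_J\|$.

To prove (T1), let $A(s)$ be the matrix whose block $A_J$ equals $A_0+s\alpha\beta^T$. Whenever this block lies in $\mathcal B_{\alpha\beta}$, choose $\bar x(s)$ and $x(s)$ as in (8), and define

$$v(s):=\langle\alpha,u(s)\rangle,\qquad w(s):=\frac{\langle\beta,\bar x_J(s)\rangle}{f(s)v(s)},\qquad\Delta(s):=\frac{\langle\beta,x_J(s)-\bar x_J(s)\rangle}{f(s)v(s)}>0.$$

Fix $c\in\{1,2,4,\dots\}$ and let $S$ be the set of such $s$ with $c\le v(s)<2c$. It suffices to show that

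$$|S|\le20\varepsilon/c, \tag{9}$$

since these bounds sum to $40\varepsilon$.

Let $s,t\in S$. Applying (7) to $A(t)$ we find, for every $x\in\Omega$,

$$f(t)\le\langle u(t),A(t)x-b\rangle\le\|A(s)x-b\|_W+(t-s)v(t)\langle\beta,x_J\rangle.$$

Insert $x=\bar x(s)$ and $x=x(s)$, and divide by $f(s)$. This gives

$$0<\frac{f(t)}{f(s)}\le1+(t-s)v(s)v(t)w(s), \tag{10}$$

$$0<\frac{f(t)}{f(s)}\le\sqrt{1+\varepsilon^2v(s)^2\Delta(s)^2}+(t-s)v(s)v(t)\big(w(s)+\Delta(s)\big). \tag{11}$$

Now add (11) to (10) with $s$ and $t$ interchanged. Using $\lambda+1/\lambda\ge2$ and $\sqrt{1+\lambda}\le1+\lambda/2$ for $\lambda>0$, we obtain

$$(s-t)\big(w(s)+\Delta(s)-w(t)\big)\le\frac{v(s)}{2v(t)}\,\varepsilon^2\Delta(s)^2\le\varepsilon^2\Delta(s)^2.$$

Consequently,

$$t\le s-2\varepsilon^2\Delta(s)\quad\text{implies}\quad w(t)\ge w(s)+\tfrac12\Delta(s). \tag{12}$$

Next we bound $w$ away from the ends of $S$. Put

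$$\ell:=\frac{2\varepsilon}{c},\qquad H:=\frac1{\ell c^2}=\frac1{2c\varepsilon},\qquad S':=\{s\in S\mid\inf S+\ell<s<\sup S-\ell\}.$$

Then $|S\setminus S'|\le2\ell=4\varepsilon/c$. Let $s\in S'$. There is $t\in S$ with $t>s+\ell$, so (10) gives $w(s)>-H$. There is also $t\in S$ with $t<s-\ell$, so (11) gives

$$w(s)+\Delta(s)<\frac{1+\varepsilon v(s)\Delta(s)}{\ell\,v(s)v(t)}\le H+\tfrac12\Delta(s).$$

Therefore

$$I(s):=\big(w(s),\,w(s)+\tfrac12\Delta(s)\big)\subseteq(-H,H)\quad\text{for all }s\in S'. \tag{13}$$

For $s\in S'$ let $U(s)$ be the open interval with center $s$ and radius $2\varepsilon^2\Delta(s)$, so that $|U(s)|=8\varepsilon^2|I(s)|$. If $U(s)$ and $U(t)$ are disjoint, then so are $I(s)$ and $I(t)$, by (12). By (13), a disjoint family of intervals $U(s)$ thus has total length at most $16\varepsilon^2H=8\varepsilon/c$.

A compact subset of the open set $\bigcup_{s\in S'}U(s)$ is covered by finitely many of these intervals. A minimal subcover splits into two disjoint families, obtained by taking alternate intervals from left to right. The open set therefore has measure at most $16\varepsilon/c$. It contains $S'$, and (9) follows. ■

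For a vanishing optimal residual we use the set

$$Y:=\{(Ax-b)/\tau\mid x\in\Omega,\ \tau>0,\ \tau\ge\|x_J\|\}. \tag{14}$$

It is convex, being a linear-fractional image of a convex set of pairs $(x,\tau)$.

**Proposition 7** *Let $\delta>0$. Let $\mathcal B$ be the set of those $A_J$ for which $Ax=b$ has a solution $\bar x\in\Omega$ with $\bar x_J\ne0$, but $Y$ does not contain the ball $\{y\mid\|y\|<\delta\}$. Then $\mathcal B$ is $\delta$-thin.*

**Proof.** Define

$$\mathcal F_\beta:=\{A_J\mid Ax=b\text{ for some }x\in\Omega\text{ with }\langle\beta,x_J\rangle\ge\|x_J\|>0\},$$

$$\mathcal B_{\alpha\beta}:=\{A_J\in\mathcal F_\beta\mid A_J-\delta\alpha\beta^T\notin\mathcal F_\beta\}.$$

The pairs $(A_J,\beta)$ with $A_J\in\mathcal F_\beta$ form a $\sigma$-compact set, which gives the Borel property.

Let $A(s)$ be as in the preceding proof. Suppose that $A(s_0)x=b$ and $A(s_1)x'=b$, with $x,x'$ as in the definition of $\mathcal F_\beta$. For $0\le\theta\le1$ the point $(1-\theta)x+\theta x'$ satisfies the same restrictions, and it is mapped to $b$ by $A(s)$ with

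$$s=\frac{(1-\theta)s_0\langle\beta,x_J\rangle+\theta s_1\langle\beta,x'_J\rangle}{(1-\theta)\langle\beta,x_J\rangle+\theta\langle\beta,x'_J\rangle}.$$

These values fill the interval between $s_0$ and $s_1$. So $\mathcal F_\beta$ meets the line in an interval, and (T1) holds with $\eta=\delta$.

If $A_J\in\mathcal B$, we separate $Y$ from a point of norm less than $\delta$. This gives $\hat u$ of norm one with $\langle\hat u,y\rangle<\delta$ on $Y$. Put $\hat z:=\bar x_J/\|\bar x_J\|$, and let $\langle\alpha,\hat u\rangle\ge1$ and $\langle\beta,\hat z\rangle\ge1$. Then $A_J\in\mathcal F_\beta$. If also $A_J-\delta\alpha\beta^T\in\mathcal F_\beta$, then $Ax-b=\delta\langle\beta,x_J\rangle\alpha$ for some $x\in\Omega$ with $\langle\beta,x_J\rangle\ge\|x_J\|>0$. Thus $\delta\alpha\in Y$, contrary to the choice of $\hat u$. This proves (T2). ■

Both theorems use one more observation, which goes back to Robinson [1976]. If $x,x'\in\Omega$ have nonzero residuals that point in opposite directions, then $Ax=b$ has a solution on the segment between them. Computing its position gives

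$$\operatorname{dist}(x,X^*)\le\frac{\|Ax-b\|}{\|Ax'-b\|}\,\|x'-x\|. \tag{15}$$

We can now prove the first theorem. Only the columns belonging to variables with a nonpolyhedral constraint have to avoid a null set.

**Theorem 8** *Let $\Omega=\{x\in\Pi\mid x_J\in C\}$ be nonempty, where $\Pi$ is a polyhedron, $J\subseteq\{1,\dots,n\}$, and $C$ is closed and convex. Fix $b$, $W$ and the columns of $A$ outside $J$. Then the following holds for almost every $A_J$. If (1) is solvable, then for every $D$, every admissible $\gamma$ and every $x^0\in\Omega$, Algorithm 1 converges to a solution and satisfies (6) with some $q<1$.*

*In particular, let $\Omega$ be any nonempty closed convex set, and fix $b$ and $W$. Then, for almost every $A$, problem (1) is solvable and Algorithm 1 converges linearly for all such $D$, $\gamma$ and $x^0$.*

**Proof.** The iterates are bounded, by (5). By Proposition 3 it suffices to bound $\operatorname{dist}(x,X^*)^2$ by a multiple of $e(x)-e^*$ on each bounded subset of $\Omega$.

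Such a bound holds if, for some $\bar x\in X^*$ and some constant $c$,

$$\|x_J-\bar x_J\|^2\le c\,(e(x)-e^*)\quad\text{for all }x\in\Omega. \tag{16}$$

Indeed, by the theorem of Hoffman [1952], for every linear map $L$ there is a constant $c_L$ with

$$\operatorname{dist}\big(x,\{x'\in\Pi\mid Lx'=L\bar x\}\big)\le c_L\|L(x-\bar x)\|\quad\text{for all }x,\bar x\in\Pi.$$

For $Lx=(x_J,Ax)$ the set on the left is contained in $X^*$, and (4) and (16) bound the right-hand side. This settles $J=\emptyset$. For $J\ne\emptyset$ we distinguish three cases.

*Case I.* $e^*>0$. By Propositions 5 and 6, (16) holds for almost every $A_J$ in this case.

*Case II.* $b$ is an interior point of $A\Omega$. Then a ball around $b$ lies in the image of the convex hull of finitely many points of $\Omega$. Choosing $x'$ in this hull, we get $\operatorname{dist}(x,X^*)\le c(1+\|x\|)\|Ax-b\|$ from (15).

*Case III.* $b\in A\Omega$ is not an interior point. Then $A\Omega-b$ lies in a closed half-space whose boundary contains the origin, and so does $Y$. By Propositions 5 and 7, apart from a null set of blocks $A_J$, every solution has $\bar x_J=0$.

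Let $T$ be the closed convex cone generated by the vectors $(x_J,\sum_{j\notin J}x_ja^j-b)$, $x\in\Omega$. It does not depend on $A_J$, and the map $(\xi,y)\mapsto A_J\xi+y$ sends it into the same half-space. Apply Proposition 7 to the set $T$, the matrix $(A_J\ \ I)$ and the right-hand side $0$. Apart from another null set, the map has no zero in $T$ with $\xi\ne0$, and hence no zero in $T\setminus\{0\}$. By compactness, $\|\xi\|\le c\|A_J\xi+y\|$ on $T$. This gives (16).

For the last assertion take $J=\{1,\dots,n\}$ and $\Pi=R^n$. Only solvability remains to be shown. If (1) has no solution, then a minimizing sequence is unbounded, and the recession cone $K$ of $\Omega$ contains a nonzero null vector of $A$. Moreover $AK\ne R^m$, since otherwise $b\in A\Omega$. So the cone $AK$ contains no ball around the origin. Proposition 7, applied to $K$ with right-hand side $0$, shows that these matrices form a set which is $\delta$-thin for every $\delta>0$. ■

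To state the rate we need a measure of the size of the initial point. If $Ax=b$ has a solution in $\Omega$, let $x^\dagger$ be the one of least Euclidean norm and put

$$\omega:=\max\{1,\ \|x^0\|/\|x^\dagger\|\}.$$

Here $x^\dagger\ne0$ if $b\neq0$. If there is no such solution, put $\omega:=1$. In either case $\omega=1$ when $x^0$ is the point of $\Omega$ of least Euclidean norm.

**Theorem 9** *Fix a nonempty closed convex set $\Omega$, a vector $b\ne0$, the matrix $W$, and $p\in(0,1)$. Let $A$ satisfy Condition 2. With probability at least $1-p$, problem (1) is solvable and, simultaneously for all $D$, all admissible $\gamma$ and all $x^0\in\Omega$, Algorithm 1 converges to a solution and satisfies (6) with*

$$q=\left(1+\frac{\tilde\gamma}{\kappa\,\omega^2}\Big(\frac{p}{47\Lambda}\Big)^2\right)^{-1/2}. \tag{17}$$

**Proof.** Put $\varepsilon:=p/(47\Lambda)$, $\delta:=7\varepsilon$ and $J:=\{1,\dots,n\}$. By Theorem 8 the problem is solvable almost surely. By Proposition 5, with probability at least $1-47\Lambda\varepsilon=1-p$, the matrix belongs to neither of the sets in Propositions 6 and 7. Fix such a matrix. We verify the hypothesis of Proposition 3 with $\mu=\varepsilon^2/(\kappa\omega^2)$.

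*Case I.* $e^*>0$. For $\bar x\in X^*$ and all $x\in\Omega$ we have

$$2(e(x)-e^*)\ge\varepsilon^2\|x-\bar x\|^2\ge\varepsilon^2d(x)^2.$$

*Case II.* $e^*=0$. Since $x^\dagger\ne0$, the set $Y$ contains the open ball of radius $\delta$. Let $x\in\Omega\setminus X^*$, let $0<\delta'<\delta$, and put $y:=-\delta'(Ax-b)/\|Ax-b\|$. There are $x^\pm\in\Omega$ and positive numbers $\tau_\pm\ge\|x^\pm\|$ with $Ax^\pm-b=\pm\tau_\pm y$. The point $(\tau_-x^++\tau_+x^-)/(\tau_++\tau_-)$ is a solution, so

$$\|x^\dagger\|\le\frac{2\tau_+\tau_-}{\tau_++\tau_-}\le2\tau_+.$$

Use (15) with $x'=x^+$ and $\|x^+-x\|\le\tau_++\|x\|$, and let $\delta'\to\delta$. We obtain

$$\operatorname{dist}(x,X^*)\le\frac{\|Ax-b\|}{\delta}\Big(1+\frac{2\|x\|}{\|x^\dagger\|}\Big). \tag{18}$$

By (2) and (5),

$$\|x^k\|\le\|x^\dagger\|+\sqrt\kappa\,\|x^0-x^\dagger\|\le3\sqrt\kappa\,\omega\|x^\dagger\|.$$

At $x=x^k$ the last factor in (18) is therefore at most $7\sqrt\kappa\,\omega$. Hence $d(x^k)\le\sqrt\kappa\,\omega\|Ax^k-b\|_W/\varepsilon$, as required. ■

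For $D=I$, $W=I$, $\gamma=1/\|A\|^2$ and $\omega=1$, the distance to $X^*$ is thus halved every

$$O\Big(1+\frac{(mn)^3\phi^2\|A\|^2}{p^2}\Big)\qquad\text{or}\qquad O\Big(1+\frac{mn\|A\|^2}{p^2\sigma^2}\Big) \tag{19}$$

iterations, in cases (i) and (ii) of Condition 2 respectively. The implied constants are absolute.

**Remark 10** Theorem 8 also applies to almost every matrix with a prescribed range. Let $A=UA'$, where $U$ is fixed and has independent columns. Then $e$ differs by a constant from $\frac12\|A'x-b'\|_{W'}^2$, where $W'=U^TWU$ and $b'=(W')^{-1}U^TWb$. The iterates are the same for both problems.

We close the section by comparing these results with earlier work. If $m\ge n$, almost every matrix has full column rank and linear convergence is classical. The case of interest is $m<n$, in which $A^TWA$ is always singular.

For $J=\emptyset$, Theorem 8 has no exceptional matrices. It is then the known polyhedral result [Luo and Tseng, 1992], which includes the linear convergence in [Johansson et al., 2004, Theorem 10]. Global factors based on Hoffman constants are given by Necoara et al. [2019] and, for piecewise linear operators, by van Treek et al. [2025]. Beyond polyhedra, Zhou and So [2017] and Drusvyatskiy and Lewis [2018] obtain linear rates from regularity assumptions on the constraint together with conditions of strict complementarity type. Theorems 8 and 9 make no such assumptions.

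Quadratic growth is known to hold after a generic *linear term* is added to the objective, see [Bolte et al., 2011; Drusvyatskiy et al., 2016]. Those results are qualitative. Moreover, varying $b$ in (1) produces only linear terms in the row space of $A$, which is a null set when $m<n$. For random matrices with sufficiently many rows, Agarwal et al. [2012] and Oymak et al. [2018] prove a geometric decrease down to the statistical error. Theorem 9 allows any number of rows and any mean, and it concerns convergence to an exact minimizer.

Condition 2(ii) is the smoothed model of Spielman and Teng [2004], and 2(i) follows Beier and Vöcking [2006]. Sankar et al. [2006] bound the smallest singular value in the Gaussian model, which covers the unconstrained square case with a better dependence on the dimension. Proposition 7 is a variant of the tail bounds for the distance to ill-posedness, due to Dunagan et al. [2011] for linear programs and to Amelunxen and Bürgisser [2015] for general cones in the average case. Generic closedness of linear images of cones, which is related to our solvability statement, was proved by Borwein and Moors [2009]. The closest result on rates that we know is that of Anagnostides and Sandholm [2024], who obtain smoothed polynomial bounds for matrix games over simplices.

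Varying one parameter in order to exclude nearly optimal competitors is the idea of the isolation lemma [Mulmuley et al., 1987; Beier and Vöcking, 2006]. The covering step in Proposition 6 is the usual one from the one-dimensional maximal inequality. To our knowledge, Proposition 6 itself, and the resulting rate for arbitrary closed convex sets, are new.

## 3 Nonnegativity Constrained Problem

We now take $\Omega=R^n_\ge:=\{x\mid x\ge0\}$. Here linear convergence holds for all data, and the gain lies in the size of the factor. For simplicity $D$ and $W$ are unit matrices in this section and the next. Theorem 9 itself also permits preconditioners $D$ computed from $A$.

### 3.1 A Polynomial Rate for a Fixed Right-Hand Side

Put $g:=\gamma A^Tb$ and $y^{k+1}:=x^k-\gamma A^T(Ax^k-b)$, so that $x^{k+1}=\max(y^{k+1},0)$. The following estimate has the form of [Johansson et al., 2004, Theorem 10], with an explicit factor in place of a maximum over column subsets.

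**Corollary 11** *Let the entries of $A$ be independent, with values in $[0,1]$ and densities bounded by $\phi$. Fix $b\ne0$ and $p\in(0,1)$, and let $\gamma=1/\|A\|^2$ and $x^0=0$. With probability at least $1-p$, the sequences converge to limits $x^*\in X^*$ and $y^*$, and for all $k\ge0$*

$$\|y^{k+1}-y^*\|\le\|x^k-x^*\|\le\frac{2q^k}{1-q}\,\|g\|,\qquad q=1-\Big(\frac{p}{400\,m^2n^2\phi}\Big)^2.$$

**Proof.** We have $\kappa=\omega=1$, $\phi\ge1$ and $\tilde\gamma=\gamma\ge1/(mn)$. Since $(1+t)^{-1/2}\le1-t/4$ on $[0,1]$, the factor (17) is at most the stated $q$. Further,

$$d(x^0)\le\|x^1-x^0\|+d(x^1)\le\|g\|+q\,d(x^0).$$

Together with (6) this gives the second inequality. The first follows from $y^{k+1}-y^*=(I-\gamma A^TA)(x^k-x^*)$. ■

### 3.2 Exponential Lower Bound for Rates That Are Uniform in the Right-Hand Side

One might try to obtain Theorem 9 on the orthant by showing that the known factors are usually moderate for random matrices. The next theorem rules this out.

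**Theorem 12** *For every sufficiently large odd $m$, and $n=2m-1$, there is a random matrix satisfying Condition 2(i) with $\phi=m^2$ for which the following holds with probability at least $4/5$. All entries of $A$ are positive, $\|A\|\le m^2$, and there are a nonzero $b\ge0$ and a point $x^0\ge0$ with $\omega\le2$ such that (1) has a unique solution $x^*$ and, for every admissible $\gamma$,*

$$\|x^k-x^*\|\ge\tfrac12\|x^0-x^*\|>0\quad\text{for all }k\le\tfrac14\exp\big((m-1)/20\big).$$

**Proof.** Write $m=2l+1$ and $\mathbf 1=(1,\dots,1)^T$. The first $n-1=4l$ columns are

$$a^{i,\pm}:=\mathbf 1\mp e^i+\zeta^{i,\pm},\qquad1\le i\le2l,$$

where the entries of the vectors $\zeta^{i,\pm}$ are uniform on $[0,m^{-2}]$. The entries of the last column $a^n$ are normal with mean $m^{1/4}$ and variance $1$. All entries are independent. With probability $1-o(1)$ the matrix is positive and $1\le\|A\|\le m^2$. We condition on the vectors $\zeta^{i,\pm}$, and all estimates below are uniform in them.

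We first find many facets of the cone generated by the first $n-1$ columns. Let $s\in\{\pm1\}^{2l}$ with $\sum_i s_i=0$, and consider the $m$ equations

$$\langle\nu,\mathbf 1\rangle=1,\qquad\langle\nu,a^{i,s_i}\rangle=0\quad(1\le i\le2l).$$

They are equivalent to

$$\nu_i=s_i+s_i\langle\nu,\zeta^{i,s_i}\rangle\quad(i\le2l),\qquad\nu_m=1-\sum_{i\le 2l}s_i\langle\nu,\zeta^{i,s_i}\rangle.$$

This system has the form $\nu=(s,1)+M\nu$ with $\|M\nu\|_1\le(2/m)\|\nu\|_1$. It therefore has a unique solution $\nu^s$, and

$$\|\nu^s\|_1\le2m,\qquad\|\nu^s-(s,1)\|\le4,\qquad\langle\nu^s,a^{i,-s_i}\rangle\ge2-4/m>0. \tag{20}$$

Uniqueness also shows that the $m-1$ columns $a^{i,s_i}$ are linearly independent.

Next we show that $a^n$ is probably very close to one of the hyperplanes. For given $t\in\{\pm1\}^l$, the fraction of $t'\in\{\pm1\}^l$ with $|\langle t,t'\rangle|>l/2$ is at most $2\exp(-l/8)$, by Hoeffding's inequality. A greedy choice thus yields $N\ge\frac12\exp(l/8)$ vectors $t$ whose pairwise inner products have modulus at most $l/2$. For the corresponding vectors $s=(t,-t)$ put

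$$\theta_s:=\langle\nu^s,a^n\rangle/\|\nu^s\|.$$

By (20), these jointly normal variables have means $o(1)$, variances $1$, and correlations of modulus at most $\frac12+o(1)$.

Let $\varepsilon:=\exp(-l/10)$, and let $Z$ count the $s$ with $0<\theta_s\le\varepsilon$. The one- and two-dimensional normal densities give

$$EZ=(1+o(1))\frac{N\varepsilon}{\sqrt{2\pi}}\to\infty,\qquad EZ^2\le EZ+(1+o(1))\frac{N^2\varepsilon^2}{2\pi\sqrt{3/4}}.$$

Hence $\Pr(Z>0)\ge(EZ)^2/EZ^2\ge\sqrt3/2-o(1)$. For large $m$, this event and the stated properties of $A$ hold together with probability at least $4/5$.

Finally, fix $s$ with $0<\theta_s\le\varepsilon$, and let $F$ be the index set of the columns $a^{i,s_i}$. These columns span the orthogonal complement of $\nu^s$. So there is a vector $h$, supported on $F\cup\{n\}$, with

$$h_n=1,\qquad Ah=\theta_s\nu^s/\|\nu^s\|.$$

Let $x^*$ have the entries $\|h\|$ on $F$ and $0$ elsewhere, and put $b:=Ax^*$ and $x^0:=x^*+h\ge0$. Every column outside $F$ has a positive inner product with $\nu^s$, while $\langle\nu^s,b\rangle=0$. All solutions are therefore supported on $F$, and $x^*$ is the only one. Also $\omega\le2$ and $\|x^0-x^*\|\ge1$.

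The first step has length at most $\gamma\|A\|\theta_s\le2\varepsilon$. No later step is longer, because the iteration map is nonexpansive. In $k\le1/(4\varepsilon)$ steps the iterates thus move by at most $1/2$, which proves the assertion. ■

The same vector $h$ bounds the factor of Johansson et al. [2004] directly. The columns in $F\cup\{n\}$ are independent, so inserting $h$ in their (52) gives $\sigma_{F\cup\{n\}}\le2\gamma\varepsilon^2\le4\varepsilon^2$ in their notation. Their formula (65) then yields

$$1-q\le2\exp(-(m-1)/10).$$

For the same random matrix, any $b\ne0$ fixed in advance and all initial points with $\omega\le2$, Theorem 9 with $\gamma=1/\|A\|^2$ bounds $1/(1-q)$ by a polynomial in $m$ and $1/p$, with probability at least $1-p$.

## 4 Demonstration of Sharpness

We show that the exceptional set in Theorem 8 is needed, that noise in $b$ cannot replace noise in $A$, and that two of the exponents in Theorem 9 are optimal.

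### 4.1 Exceptional Matrices

**Proposition 13** *Let $\Omega$ be a nonempty compact convex set which is not a polytope. Then there are $A\in R^{2\times n}$ and $b\ne0$ such that, for any admissible $\gamma$, no $q<1$ satisfies $d(x^1)\le q\,d(x^0)$ for all $x^0\in\Omega$.*

**Proof.** By a theorem of Klee [1959], a compact convex set is a polytope if all its projections onto planes are polytopes. So some orthogonal projection $K$ of $\Omega$ onto a plane has infinitely many extreme points. A sequence of them, $z^i\ne z$, tends to a boundary point $z$ from one side along the boundary.

Let $t$ be the unit tangent at $z$ on that side, and let $L=z+Rt$. The set $K\cap L$ contains no point $z+\lambda t$ with $\lambda>0$, since otherwise the boundary on that side would begin with a segment. Hence $\operatorname{dist}(z^i,K\cap L)\ge\langle z^i-z,t\rangle$. Since $(z^i-z)/\|z^i-z\|\to t$, it follows that

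$$\operatorname{dist}(z^i,L)/\operatorname{dist}(z^i,K\cap L)\to0.$$

Let the first equation of $Ax=b$ be that of $L$, with a normal of length one lying in the plane. Let the second row of $A$ be zero and $b_2=1$. Then $X^*$ consists of the points of $\Omega$ which project into $L$. If $x^0\in\Omega$ projects to $z^i$, then

$$\|x^1-x^0\|\le\gamma\operatorname{dist}(z^i,L),\qquad d(x^0)\ge\operatorname{dist}(z^i,K\cap L).$$

Thus $d(x^1)/d(x^0)\to1$ as $i\to\infty$. ■

**Example 14** Let $\Omega=\{x\in R^2\mid x_1\ge x_2^4\}$ and $A=(1\ \ 0)$, let $b$ be any negative number, and start at $x^0=(1,1)$. The only solution is $0$, and the iterates converge to it by (5). They stay on the boundary of $\Omega$, and the optimality condition of the projection reads

$$x_2^k-x_2^{k+1}=4\lambda_k(x_2^{k+1})^3,\qquad0<\lambda_k\le\gamma(1-b).$$

So $x_2^k>0$ and $x_2^{k+1}/x_2^k\to1$. For this matrix the convergence is sublinear on an open set of right-hand sides.

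### 4.2 Noise Level and Failure Probability

**Example 15** Let $m=n=2$, $\Omega=R^2$ and $b\neq0$. Let $A$ satisfy Condition 2(ii) with mean $\operatorname{diag}(1,0)$ and $\sigma\le1/2$, and let $p\le1/30$.

With probability greater than $0.31$, the entries $a_{11},a_{12},a_{21}$ are within $\sigma$ of their means, and then $|a_{12}a_{21}/a_{11}|\le\sigma$. The density of $a_{22}$ exceeds $0.0539/\sigma$ on $[-2\sigma,2\sigma]$. Hence

$$|a_{22}-a_{12}a_{21}/a_{11}|\le30p\sigma$$

with probability greater than $0.31\cdot0.0539\cdot60p>p$. The reciprocal of the left-hand side is the modulus of an entry of $A^{-1}$. On this event the smallest singular value of $A$ is therefore at most $30p\sigma$.

Let $x^0-x^\dagger$ be a corresponding right singular vector of length $\|x^\dagger\|$, so that $\omega\le2$. For $\gamma\le1/\|A\|^2$ every step multiplies the error by at least $1-900\gamma p^2\sigma^2$. The order $\gamma p^2\sigma^2$ of $1-q$ in Theorem 9 thus cannot be improved.

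### 4.3 Conclusions and Discussion

For fixed $b$ and $W$, the oblique-projected Landweber method converges linearly on every nonempty closed convex set for almost every matrix. Under Condition 2, with $b\ne0$ and the least-norm initial point, its rate satisfies with high probability a polynomial bound in which the constraint set does not appear. On the nonnegative orthant this bound can be exponentially better than any bound that is uniform in $b$.

We do not claim that the powers of $m$ and $n$ in (19) are optimal. Theorem 9 also requires every entry to be random, so it does not cover matrices with prescribed zeros, such as exactly sparse channel representations. Which sparsity patterns admit a polynomial bound is left open.
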